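# Testing the equality of the copulas of two stratified populations in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two groups of $d$-variate observations are compared through their copulas. Each group consists of $k$ independent strata of size $n$, which share a copula but have their own unknown continuous margins. In the worst case over copulas and margins, the smallest detectable Kolmogorov–Smirnov distance is shown to be of order $\min\{1,\ d/\sqrt{nk}+\sqrt{d/n}\}$. This holds up to constants when $k\le d/\log d$, and up to a factor $\sqrt{\log(kd)}$ in either direction in general. In particular, the usual two-sample problem ($k=1$) requires $n\gg d^2$. With many strata, averaging empirical Bernstein copulas does not reduce the order of the worst-case estimation error when $d\ge4$. The upper bound is attained by a new estimator that peels all strata simultaneously.

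**Keywords:** Empirical Bernstein copula, curse of dimensionality, minimax separation rate, stratified ranks, statistically equivalent blocks

## 1 Introduction

Two populations may have very different margins and yet the same dependence structure, and several tests of this hypothesis are available. Rémillard and Scaillet (2009) compared empirical copulas, Seo (2021) studied randomization tests, and Ngounou Bakam and Pommeret (2024) developed smooth tests. Lyu and Belalia (2023) based their statistics on the empirical Bernstein copula of Sancetta and Satchell (2004). They require the dimension $d$ to be much smaller than the sample sizes, and they prove consistency for fixed $d$. They close by asking how the effect of the dimension can be reduced, especially when many populations are involved.

Existing theory does not say how much of this effect is avoidable. The minimax results of Gayraud and Tribouley (2009) concern copula densities in a fixed dimension. Bücher and Pakzad (2024) let $d$ grow quickly, but control only margins of a fixed order. With known margins, Vapnik–Chervonenkis theory shows that $N$ observations estimate any copula uniformly with error $O(\sqrt{d/N})$. With unknown margins that change from one stratum to the next, one faces an incidental parameter problem in the sense of Neyman and Scott (1948). The information carried by rank patterns of bounded size has been studied in combinatorics for $d=2$; see Glebov et al. (2015) and Ma et al. (2024). We are not aware of earlier minimax rates for comparing full copulas as $d$ grows.

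This paper bounds what any test can achieve with $k$ strata of size $n$ in each group. Distances are measured in the supremum norm, and errors are worst cases over all copulas and continuous margins. There are two obstructions.

* No test detects distances of smaller order than $\min(1,d/\sqrt{nk})$. The total sample size must therefore exceed $d^2$, whereas $d$ suffices with known margins.
* No test detects distances of smaller order than $\min(1,\sqrt{d/(n\log(kd))})$. Thus polynomially many strata cannot make up for strata much smaller than $d$.

Up to logarithmic factors in $k$ and $d$, there is no other obstruction. This cannot be shown by bounding the error of the average of the empirical or Bernstein copulas of the strata, whose bias can be of order $\min(1,d/\sqrt n)$ for every $k$. We introduce a different way of pooling ranks. It is uniformly consistent as soon as $nk\gg d^2$ and $n\gg d\log d$.

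Several ingredients come from earlier work. The estimator combines the sequential blocks of Wald (1943) and Tukey (1947) with the idea of averaging quantiles (see Genest 1992). The reduction to rank tests is a Ramsey argument of the kind used by Moran et al. (1985). One of our examples uses an identity for iterated integrals due to Yang and Liu (2008), who proved it for the pulse sequence of Uhrig (2007) in quantum control.

Section 2 describes the problem and states the lower bounds. Section 3 introduces the estimator and the resulting test. Section 4 draws the consequences for Bernstein procedures, and Section 5 lists what remains open. All proofs are collected in the Appendix.

## 2 Testing problem

### 2.1 Stratified samples

Let $d\ge2$. For $r=1,2$, group $r$ consists of $k_r\ge1$ strata, each an i.i.d. sample of $n_r\ge1$ vectors in $\mathbb R^d$. All strata are independent. Those of the first group have copula $C$, and those of the second have copula $D$. The margins are continuous and unknown, and they may differ between strata. The hypotheses are

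$$
\mathscr H_0: C=D\qquad\text{versus}\qquad \mathscr H_1(\rho):\ \|C-D\|_\infty\ge\rho ,
$$

where $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^d$. The case $k_1=k_2=1$ is the independent-samples setting of Lyu and Belalia (2023).

Fix $\gamma\in(0,1/2)$. A test is any measurable function of the data with values in $[0,1]$, not necessarily based on ranks. The *minimax separation* $\rho^*$ is the infimum of those $\rho$ for which some test has both error probabilities at most $\gamma$, uniformly over the copulas in each hypothesis and over all continuous margins.

The results are stated in terms of

$$
\psi(n,k)=\min\left\{1,\ \frac{d}{\sqrt{nk}}+\sqrt{\frac{d}{n\min\{n,\log(kd)\}}}\right\},
\qquad
\Psi(n,k)=\min\left\{1,\ \frac{d}{\sqrt{nk}}+\sqrt{\frac{d\log d}{n}}\right\}.
$$

The letters $c$ and $K$ denote positive constants that may change between occurrences. They are absolute unless a subscript indicates otherwise.

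### 2.2 Lower bounds

**Theorem 1.** *For all $d\ge2$ and all $n_1,n_2,k_1,k_2\ge1$,*

$$
\rho^*\ge c_\gamma\max_{r=1,2}\psi(n_r,k_r).
$$

*The bound remains true when $C$ and $D$ are restricted to polynomial copulas of arbitrary degree.*

**Remark 1.** Polynomial copulas satisfy the smoothness conditions of Segers (2012), which are Assumptions 1–2 of Lyu and Belalia (2023). The constant in the second condition is not claimed to be uniform in $n_r$, $k_r$ and $d$. Theorem 1 also limits every test of the equality of the copulas of $k_1+k_2$ populations, since such a test must handle two-group alternatives.

The second term of $\psi$ does not vanish as $k\to\infty$, because of a failure of identification that worsens with the dimension. Write $\mathcal R_n(C)$ for the law of the $n\times d$ matrix of coordinatewise ranks of an $n$-sample from $C$.

**Proposition 2.** *For all $n\ge1$ and $d\ge2$, there are copulas $C,C'$ with bounded densities such that*

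$$
\mathcal R_n(C)=\mathcal R_n(C')\qquad\text{and}\qquad \|C-C'\|_\infty\ge\frac1{104}\min\left(1,\frac{\sqrt d}{n}\right).
$$

## 3 Peeling method

Consider one group, with $k$ strata of size $n$. Let $\widehat U_{si\ell}$ be the rank of observation $i$ in coordinate $\ell$ within stratum $s$, divided by $n$. For $\boldsymbol u\in[0,1]^d$, the *peeling estimator* $\widehat C_{n,k}(\boldsymbol u)$ is computed as follows, with the convention $\max\emptyset=0$.

1. Set $A_s=\{1,\dots,n\}$ for $s=1,\dots,k$.
2. For $\ell=1,\dots,d$ in turn: as long as
$$
\frac1k\sum_{s=1}^k\max_{i\in A_s}\widehat U_{si\ell}>u_\ell, \tag{1}
$$
delete from every $A_s$ the element with the largest $\ell$-th coordinate.
3. Return the common surviving fraction, $\widehat C_{n,k}(\boldsymbol u)=|A_1|/n$.

For $k=1$ this is the empirical copula. After sorting, one evaluation takes $O(nkd)$ operations.

The construction is motivated as follows. A normalized rank has an error of order $n^{-1/2}$, and a copula can amplify such errors by a factor $d$. In (1), these errors are averaged over the strata before they are amplified. The price is that all strata must lose the same number of points at each step. The removed regions are disjoint, so their probabilities $b_1,\dots,b_d$ sum to at most one. Their sampling errors then add up to about $\sum_\ell\sqrt{b_\ell/n}\le\sqrt{d/n}$.

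**Theorem 3.** *For all $n,k\ge1$ and $d\ge2$, every copula $C$ and all continuous margins,*

$$
\mathbb E\|\widehat C_{n,k}-C\|_\infty\le d\sqrt{\frac{\pi}{2nk}}+K\sqrt{\frac{d\log(kd)}{n}}.
$$

*Consequently, the peeling estimator computed from the first $\min(k,d)$ strata has expected error at most $K_0\Psi(n,k)$, for an absolute constant $K_0$.*

Let $\widetilde C$ and $\widetilde D$ be the latter estimators in the two groups. The proposed test rejects $\mathscr H_0$ when

$$
\|\widetilde C-\widetilde D\|_\infty>\frac{K_0}{\gamma}\{\Psi(n_1,k_1)+\Psi(n_2,k_2)\}. \tag{2}
$$

**Theorem 4.** *For all $d\ge2$ and all $n_1,n_2,k_1,k_2\ge1$,*

$$
c_\gamma\max_{r=1,2}\psi(n_r,k_r)\le\rho^*\le K_\gamma\max_{r=1,2}\Psi(n_r,k_r),
$$

*and the test (2) attains the upper bound. Likewise, the minimax expected supremum error for estimating a copula from $k$ strata of size $n$ lies between $c\,\psi(n,k)$ and $K_0\Psi(n,k)$.*

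**Remark 2.** Let $n_1=n_2=n$ and $k_1=k_2=k$. If $k\le d/\log d$, a range that always contains $k=1$, the bounds agree:

$$
\rho^*\asymp\min\left(1,\frac d{\sqrt{nk}}\right).
$$

If $d\asymp n^a$ and $k\asymp n^b$ for fixed $a,b\ge0$, then

$$
\rho^*=n^{-\beta+o(1)},\qquad \beta=\max\left\{0,\ \frac{1+\min(a,b)}2-a\right\}.
$$

Additional strata therefore improve the exponent until there are about $d$ of them, and not afterwards.

## 4 Comparison with Bernstein copula-based procedures

Let $C_n$ be the empirical copula of one stratum. Its Bernstein version of order $m$ is

$$
C_{n,m}(\boldsymbol u)=\mathbb E_{\boldsymbol W}\,C_n(\boldsymbol W),
$$

where the $mW_\ell$ are independent $\mathsf{Binomial}(m,u_\ell)$ variables, independent of the data. The Kolmogorov–Smirnov statistic of Lyu and Belalia (2023) is

$$
T_{\boldsymbol n}^{\boldsymbol m}=\sqrt{\frac{n_1n_2}{n_1+n_2}}\ \|C_{n_1,m_1}-D_{n_2,m_2}\|_\infty .
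$$

They pool samples by averaging their Bernstein copulas. For $k$ strata of size $n$, denote this average by $\mathscr C_{n,m,k}$.

**Proposition 5.**

*(i) Let $k_1=k_2=1$, and let $m_r\ge an_r$ for $r=1,2$ and some $a>0$. For a suitable constant $K_{a,\gamma}$, the test that rejects when $T_{\boldsymbol n}^{\boldsymbol m}>K_{a,\gamma}d$ has both error probabilities at most $\gamma$ for*

$$
\rho=\frac{3K_{a,\gamma}\,d}{\sqrt{\min(n_1,n_2)}}.
$$

*(ii) For every $d\ge4$ there is a copula $C$ with bounded density such that, for all $n,m,k\ge1$,*

$$
\mathbb E\|\mathscr C_{n,m,k}-C\|_\infty\ge c\min\left(1,\frac d{\sqrt n}\right).
$$

By part (i) and Theorem 1, no two-sample test improves on this Bernstein test by more than a constant factor in worst-case separation. Its uniform consistency holds when $d=o(\sqrt{\min(n_1,n_2)})$, and no test is uniformly consistent otherwise.

With many strata, the picture changes. If $\sqrt n\ll d\ll n/\log n$ and $k\gg d^2/n$, the estimator $\widetilde C$ is uniformly consistent. By part (ii), the pooled Bernstein estimator is not, whatever its order.

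## 5 Concluding remarks

In the worst case, comparing copulas in the supremum norm requires about $d^2$ observations in total and, up to logarithmic factors in $k$ and $d$, about $d$ observations per stratum. The lower bounds apply to all tests, including those based on projections or sparse approximations.

Several questions are not settled here. When $k>d/\log d$, the bounds of Theorem 4 can differ by a factor of order $\sqrt{\log d\,\log(kd)}$. With unlimited strata, the dimension at which ranks cease to determine the copula approximately is only located between $n/\log n$ and $n^2$. Faster rates may hold under a bound on the second derivatives that is uniform in $d$, or for Cramér–von Mises distances. Finally, the critical values used here are conservative, and neither resampling in growing dimension nor the efficient computation of the supremum in (2) has been studied.

## Appendix A Proofs of the main results

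Total variation distance is denoted by $\mathrm{TV}$. Bernoulli's inequality gives

$$
1-(1+x)^{-q}\ge\frac{qx}{1+qx}\ge\frac12\min(1,qx),\qquad x\ge0,\quad q=1,2,\dots \tag{A1}
$$

If $Y$ is a sum of independent Bernoulli variables, then

$$
\mathbb E e^Y\le\exp\{(e-1)\mathbb EY\}. \tag{A2}
$$

The first lemma reduces the lower bounds to statements about ranks.

**Lemma 1.** *Let $C,C'$ be absolutely continuous copulas. If*

$$
\mathrm{TV}\big(\mathcal R_{n_r}(C)^{\otimes k_r},\ \mathcal R_{n_r}(C')^{\otimes k_r}\big)<1-2\gamma
$$

*for $r=1$ or $r=2$, then $\rho^*\ge\|C-C'\|_\infty$. This remains true if the copulas are restricted to any class containing $C$ and $C'$.*

*Proof.* Take $r=2$, and fix a test $\phi$ and $\varepsilon>0$. Call the values of one coordinate in one stratum a column, order the columns, and let $N$ be the total number of scalar entries. For an integer array $x$, put $\bar\phi(x)=\mathbb E\phi(x+\xi)$, where $\xi$ has independent uniform entries on $[0,1)$.

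Let $S$ be a set of $N$ positive integers, and let $R$ be a configuration of within-column ranks. Define the array $x(S,R)$ by giving consecutive portions of $S$ to the successive columns and arranging each portion according to $R$. Colour $S$ by the vector

$$
\big(\lfloor\bar\phi(x(S,R))/\varepsilon\rfloor\big)_R .
$$

There are finitely many colours. By Ramsey's theorem, some infinite set $H$ has all its $N$-subsets of one colour. Hence there is a function $\phi_0$ of the ranks, with values in $[0,1]$, such that

$$
|\bar\phi(x(S,R))-\phi_0(R)|\le\varepsilon\qquad\text{for all }S\subset H\text{ with }|S|=N\text{ and all }R.
$$

Given $M$, assign to column $q$ elements $a_{q,1}<\dots<a_{q,M}$ of $H$, all larger than those of the earlier columns. Take its margin to be uniform on $\bigcup_j[a_{q,j},a_{q,j}+1)$.

Replace the densities of $C$ and $C'$ by their averages over the grid cubes of side $1/M$. This changes the law of the data by $o(1)$ in total variation as $M\to\infty$. After the replacement, the fractional parts of the entries are independent uniforms, independent of the integer parts. With probability $1-o(1)$, the integer parts within each column are distinct. They then form an array $x(S,R)$, where $S\subset H$ and $R$ is the observed rank configuration.

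Thus $|\mathbb E\phi-\mathbb E\phi_0(R)|\le\varepsilon+o(1)$ under both $(C,C)$ and $(C,C')$. For small $\varepsilon$ and large $M$, the two rejection probabilities of $\phi$ differ by less than $1-2\gamma$. One of its error probabilities therefore exceeds $\gamma$. ∎

Let $g:[0,1]\to[-1,1]$ have integral zero, and write $G(t)=\int_0^tg$. For $\boldsymbol y\in\{-1,1\}^N$, consider $N$ independent variables with densities $1+y_ig$, and another $N$ with densities $1-y_ig$. Let $\Delta_N(g)$ be the maximum over $\boldsymbol y$ of the total variation distance between the laws of the two rank vectors, and set $\Delta_0(g)=0$.

**Lemma 2.**

*(i) Let $g(t)=\sin\{\omega\Phi^{-1}(t)\}$, where $\omega\ge2$ and $\Phi$ is the standard normal distribution function. Then*

$$
\Delta_N(g)\le8e^{-\omega^2/(2N)}\quad(N\ge1),\qquad |G(1/2)|\ge\frac1{3\omega}.
$$

*(ii) Let $g(\sin^2(x/2))=\sin(\omega x)$ for $x\in[0,\pi]$, where $\omega\ge2$ is an integer. Then $\Delta_N(g)=0$ for $N<\omega$. Moreover, at $t_j=\sin^2\{j\pi/(2\omega)\}$, $j=0,\dots,\omega$,*

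$$
|G(t_j)|\ge\frac{\sqrt{t_j(1-t_j)}}{\omega}.
$$

*Proof.* (i) The integral of $g$ vanishes by symmetry. Transform the variables by $\Phi^{-1}$. With respect to the standard Gaussian law on $\mathbb R^N$, their joint density is $h(\omega\bar z+\theta)$, where $\theta=0$ or $\pi$ according to the sign, $\bar z$ is the mean of the $z_i$, and

$$
h(x)=\prod_{i=1}^N\big[1+y_i\sin\{\omega(z_i-\bar z)+x\}\big].
$$

The function $h$ is nonnegative and $2\pi$-periodic. It depends on $\boldsymbol z$ only through the residuals $z_i-\bar z$, which also determine the ranks.

Put $q=e^{-\omega^2/(2N)}$. We may assume $q<1/8$. Under the Gaussian law, $\bar z$ is independent of the residuals, and $\omega\bar z+\theta$ modulo $2\pi$ has density

$$
\frac1{2\pi}\Big\{1+2\sum_{j\ge1}q^{j^2}\cos j(x-\theta)\Big\}\in\Big[\frac{1-4q}{2\pi},\ \frac{1+4q}{2\pi}\Big].
$$

Integrate out $\bar z$. Both densities of the residuals lie between $(1-4q)\bar h$ and $(1+4q)\bar h$, where $\bar h$ is the mean of $h$ over a period. Each is therefore at least $1-8q$ times the other, so their distance is at most $8q$.

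For the second claim, $I(\omega)=\int_0^\infty e^{-z^2/2}\sin(\omega z)\,dz$ solves $I'=1-\omega I$ with $I(0)=0$. Hence

$$
\sqrt{2\pi}\,|G(1/2)|=e^{-\omega^2/2}\int_0^\omega e^{z^2/2}dz\ \ge\ e^{-\omega^2/2}\int_0^\omega\frac z\omega e^{z^2/2}dz=\frac{1-e^{-\omega^2/2}}{\omega},
$$

and $(1-e^{-2})/\sqrt{2\pi}>1/3$.

(ii) Direct integration gives

$$
G(\sin^2(x/2))=\frac14\left\{\frac{\sin(\omega-1)x}{\omega-1}-\frac{\sin(\omega+1)x}{\omega+1}\right\}.
$$

Thus $G(1)=0$ and $|G(t_j)|=\omega(\omega^2-1)^{-1}\sqrt{t_j(1-t_j)}$.

After relabelling, the probability of any given ordering is the integral of $\prod_i\{1\pm y_ig(v_i)\}$ over $0<v_1<\dots<v_N<1$. It suffices to show that $\prod_{i\in S}g(v_i)$ integrates to zero whenever $|S|$ is odd. This is the identity of Yang and Liu (2008), whose Fourier argument we recall.

Substitute $v_i=\sin^2(x_i/2)$. The integral becomes $2^{-N}I_N(\pi)$, where $I_0=1$ and

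$$
I_i(x)=\int_0^xI_{i-1}(z)\,\sin z\,\{\sin(\omega z)\}^{\mathbb I(i\in S)}\,dz.
$$

We claim that $I_i$ is a linear combination of

* the functions $\cos\{(a\omega+b)x\}$ with $a$ even, if $|S\cap\{1,\dots,i\}|$ is even;
* the functions $\sin\{(a\omega+b)x\}$ with $a$ odd, otherwise.

In both cases $a$ and $b$ are integers and $|b|\le i$.

Multiplication by $\sin z$ exchanges sines and cosines and changes $b$ by one. Multiplication by $\sin(\omega z)$ exchanges them and changes $a$ by one. By induction, in the even case the integrand consists of sines with $a$ even, which integrate to cosines and constants. In the odd case it consists of cosines with $a$ odd. Their frequencies are nonzero because $|b|\le N<\omega$, so they integrate to sines. This proves the claim, and $I_N(\pi)=0$ follows when $|S|$ is odd. ∎

The next lemma places one of these functions in the upper tail of many coordinates at once.

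**Lemma 3.** *Let $g$ be either function of Lemma 2, let $0<w\le1$, and let $p\in\{1,\dots,d-1\}$. There are copulas $C_+,C_-$, with bounded and almost everywhere continuous densities, such that*

$$
\mathrm{TV}\big(\mathcal R_n(C_+)^{\otimes k},\mathcal R_n(C_-)^{\otimes k}\big)\le kp\,\mathbb E\Delta_N(g),\qquad N\sim\mathsf{Binomial}(n,w), \tag{A3}
$$

$$
\|C_+-C_-\|_\infty\ge p(1-wt)^{p-1}w|G(t)|,\qquad 0\le t\le1. \tag{A4}
$$

*Proof.* Put $f(u)=g\{(1-u)/w\}$ for $u>1-w$, and $f(u)=0$ otherwise. Put $\chi(u)=1$ for $u\le1/2$, and $\chi(u)=-1$ otherwise. Define the densities

$$
c_\pm(\boldsymbol u)=\prod_{\ell=1}^p\{1\pm\chi(u_d)f(u_\ell)\}.
$$

Their margins are uniform because $f$ and $\chi$ integrate to zero.

Condition on coordinates $p+1,\dots,d$ of all observations, whose law is the same for both signs. The remaining $kp$ columns are then independent. In each of them, observation $i$ falls in $(1-w,1]$ with probability $w$, independently of the others, and is otherwise uniform on $[0,1-w]$. Inside the window, $(1-U_{i\ell})/w$ has density $1\pm\chi(U_{id})g$. Given which $N$ observations fall in the window, the two rank laws of the column are within $\Delta_N(g)$ of each other. Averaging, and summing over the columns, gives (A3).

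Now evaluate the copulas at $u_1=\dots=u_p=1-wt$ and $u_d=1/2$, with all other coordinates equal to one. The values are $\frac12\{1-wt\mp wG(t)\}^p$. The binomial theorem gives (A4). ∎

**Lemma 4.** *For all positive integers $n,k,L$ and all $d\ge2$, the parameters in Lemma 3 can be chosen so that*

$$
\|C_+-C_-\|_\infty\ge\frac1{104}\min\left\{1,\sqrt{\frac d{n\min(n,L)}}\right\}
$$

*and the distance in (A3) is at most $9kde^{-L}$. If $L\ge n$, that distance is zero.*

*Proof.* Two cases are distinguished.

*Case $dL\le n$.* Take $p=d-1$, $w=1/d$ and $\mu=nw\ge L$. Use the function of Lemma 2(i) with $\omega=\sqrt{6\mu L}$. By (A2), $\mathbb P(N\ge3\mu)\le e^{-\mu}\le e^{-L}$. For $N<3\mu$ we have $\Delta_N(g)\le8e^{-L}$. Hence $\mathbb E\Delta_N(g)\le9e^{-L}$.

Since $pw\ge1/2$ and $(1-w/2)^{p-1}\ge1/2$, inequality (A4) at $t=1/2$ gives

$$
\|C_+-C_-\|_\infty\ge\frac1{12\omega}\ge\frac1{30}\sqrt{\frac d{nL}} .
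$$

*Case $dL>n$.* Put $\Lambda=\min(n,L)$ and $w=\Lambda/n$, so that $dw\ge1$. Use the function of Lemma 2(ii) with $\omega=4\Lambda$. Then $\mathbb E\Delta_N(g)\le\mathbb P(N\ge4\Lambda)$. This is zero if $L\ge n$, and at most $e^{-L}$ by (A2) otherwise. Choose

$$
j=\left\lceil\frac{\omega}{2\sqrt{dw}}\right\rceil=\left\lceil2\sqrt{\frac{n\Lambda}{d}}\right\rceil,\qquad p=\left\lceil\frac1{8wt_j}\right\rceil .
$$

We have $1\le j\le\omega/2$, so $t_j\le1/2$ and $j/\omega\le\sqrt{t_j}\le2j/\omega$. In particular $t_j\ge1/(4dw)$, which gives $p\le\lceil d/2\rceil\le d-1$. Also $(p-1)wt_j\le1/8$, so $(1-wt_j)^{p-1}\ge7/8$. By (A4),

$$
\|C_+-C_-\|_\infty\ge\frac1{8wt_j}\cdot\frac78\cdot\frac{w\sqrt{t_j/2}}{\omega}\ge\frac7{128\sqrt2\,j}\ge\frac1{26j}.
$$

The claim follows from $j\le\max(1,4\sqrt{n\Lambda/d})$. ∎

### A.1 Proof of Theorem 1

Fix $r$, and write $n=n_r$, $k=k_r$ and $\tau=1-2\gamma$. Each term of $\psi$ comes from a separate pair of copulas.

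*First term.* Let $C^{(t)}$ be the copula that spreads mass $t$ uniformly on $[0,t]^d$ and mass $1-t$ uniformly on $[t,1]^d$. Given which observations belong to the lower cube, the law of the ranks does not depend on $t$. The distance between the rank laws is therefore at most the distance between the laws of the $nk$ Bernoulli labels.

Take $\delta=\tau/(2\sqrt{nk})$. The Kullback–Leibler divergence of $\mathsf{Bernoulli}(1/2+\delta)$ from $\mathsf{Bernoulli}(1/2)$ is at most $4\delta^2$. Pinsker's inequality yields

$$
\mathrm{TV}\big(\mathcal R_n(C^{(1/2)})^{\otimes k},\mathcal R_n(C^{(1/2+\delta)})^{\otimes k}\big)\le\delta\sqrt{2nk}<\tau .
$$

At the point $(1/2,\dots,1/2)$, by (A1), the two copulas differ by

$$
\frac12\big\{1-(1+2\delta)^{-(d-1)}\big\}\ge\frac14\min(1,\delta d)\ge c_\gamma\min\left(1,\frac d{\sqrt{nk}}\right).
$$

*Second term.* Apply Lemma 4 with $L=\lceil\log(10kd/\tau)\rceil\le K_\gamma\log(kd)$. The distance between the rank laws is less than $\tau$, and

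$$
\|C_+-C_-\|_\infty\ge c_\gamma\min\left\{1,\sqrt{\frac d{n\min\{n,\log(kd)\}}}\right\}.
$$

Applying Lemma 1 to both pairs proves the bound.

*Polynomial copulas.* Each of the four copulas has a bounded density $h$ that is continuous almost everywhere. Its Bernstein polynomial of order $M$ is a copula with density $\mathbb E\,h\{(\boldsymbol J+\boldsymbol\xi)/M\}$. Here $J_\ell\sim\mathsf{Binomial}(M-1,u_\ell)$, each $\xi_\ell$ is uniform on $[0,1]$, and all these variables are independent.

This density converges to $h$ almost everywhere, hence in $L^1$. For large $M$, replacing the copulas by their Bernstein polynomials preserves the strict total variation inequalities and at least half of each supremum distance. Lemma 1 applies again. ∎

### A.2 Proof of Proposition 2

Apply Lemma 4 with $k=1$ and $L=n$. ∎

### A.3 Proof of Theorem 3

Let $\boldsymbol U_{si}$ be the observations after transformation by their true margins. They are i.i.d. from $C$. Almost surely, their entries lie in $(0,1)$ and there are no ties within a coordinate. Let $F_{s\ell}$ be the empirical distribution function of $U_{s1\ell},\dots,U_{sn\ell}$, so that $\widehat U_{si\ell}=F_{s\ell}(U_{si\ell})$. Put

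$$
\bar F_\ell=\frac1k\sum_{s=1}^kF_{s\ell},\qquad\kappa_\ell=\sup_{0\le t\le1}|\bar F_\ell(t)-t|.
$$

For $\boldsymbol v\in[0,1]^d$, the blocks

$$
B_\ell(\boldsymbol v)=\{\boldsymbol x:\ x_j\le v_j\text{ for }j<\ell,\ x_\ell>v_\ell\},\qquad\ell=1,\dots,d,
$$

partition the complement of $[\boldsymbol 0,\boldsymbol v]$. Define

$$
\Gamma=\sup_{\boldsymbol v,\sigma}\left|\frac1n\sum_{i=1}^n\sum_{\ell=1}^d\mathbb I\{\boldsymbol U_{\sigma(\ell)i}\in B_\ell(\boldsymbol v)\}-\{1-C(\boldsymbol v)\}\right|,
$$

where $\sigma$ ranges over all maps from $\{1,\dots,d\}$ to $\{1,\dots,k\}$. Thus each block may be counted in a different stratum.

**Step 1: a pathwise bound.** We show that

$$
\|\widehat C_{n,k}-C\|_\infty\le\Gamma+\sum_{\ell=1}^d\kappa_\ell. \tag{A5}
$$

Fix $\boldsymbol u$. Let $A_s^\ell$ be the set $A_s$ at the end of step $\ell$, and let $r_\ell$ be the number of points deleted from each stratum during that step. Then $\sum_\ell r_\ell=n\{1-\widehat C_{n,k}(\boldsymbol u)\}$. Recall that a copula is nondecreasing and 1-Lipschitz in each coordinate.

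For the upper estimate, put

$$
v_\ell=\min_s\max_{i\in A_s^\ell}U_{si\ell},
$$

and let $\sigma(\ell)$ be a minimizing stratum. Condition (1) fails at the end of step $\ell$, so $\bar F_\ell(v_\ell)\le u_\ell$. Hence $v_\ell\le u_\ell+\kappa_\ell$.

Consider a point of stratum $\sigma(\ell)$ that lies in $B_\ell(\boldsymbol v)$. It was not deleted at a step $j<\ell$, because all points deleted at step $j$ have $j$-th coordinate above $v_j$. It does not survive step $\ell$, because its $\ell$-th coordinate exceeds $v_\ell$. There are therefore at most $r_\ell$ such points. Summing over $\ell$ gives $1-C(\boldsymbol v)-\Gamma\le1-\widehat C_{n,k}(\boldsymbol u)$, and so

$$
\widehat C_{n,k}(\boldsymbol u)\le C(\boldsymbol v)+\Gamma\le C(\boldsymbol u)+\sum_\ell\kappa_\ell+\Gamma .
$$

For the lower estimate, define $\boldsymbol w$ and a new map $\sigma$. If $r_\ell=0$, put $w_\ell=1$ and choose $\sigma(\ell)$ arbitrarily. If $r_\ell\ge1$, let $z_{s\ell}$ be the $\ell$-th coordinate of the last point deleted from stratum $s$ at step $\ell$. Put $w_\ell=\max_sz_{s\ell}$, and let $\sigma(\ell)$ be a maximizing stratum. Condition (1) held just before this last deletion, so $\bar F_\ell(w_\ell)>u_\ell$. In both cases $w_\ell\ge u_\ell-\kappa_\ell$.

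Each of the $r_\ell$ points deleted from stratum $\sigma(\ell)$ at step $\ell$ has $\ell$-th coordinate at least $w_\ell$. Having survived the earlier steps, it has $j$-th coordinate strictly below $w_j$ for all $j<\ell$. These points therefore lie in $B_\ell(\boldsymbol w-\varepsilon\boldsymbol 1)$ for all small $\varepsilon>0$. Summing over $\ell$ and letting $\varepsilon\to0$ gives

$$
\widehat C_{n,k}(\boldsymbol u)\ge C(\boldsymbol w)-\Gamma\ge C(\boldsymbol u)-\sum_\ell\kappa_\ell-\Gamma .
$$

This proves (A5).

**Step 2: the marginal terms.** The function $\bar F_\ell$ is the empirical distribution function of $nk$ independent uniforms. By Massart (1990), $\mathbb P(\kappa_\ell>x)\le2e^{-2nkx^2}$. Integration gives $\mathbb E\kappa_\ell\le\sqrt{\pi/(2nk)}$.

**Step 3: the block term.** We use Lemma 3.4.3 of van der Vaart and Wellner (1996). Write $\|f\|_B^2=2\mathbb E(e^{|f|}-1-|f|)$, and let $N_{[\,]}(\varepsilon)$ be the bracketing number of a class $\mathcal F$ for $\|\cdot\|_B$. The lemma states that, if $\|f\|_B<\delta$ on $\mathcal F$, then the empirical measure $\mathbb P_n$ of $n$ i.i.d. observations satisfies

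$$
\mathbb E^*\sup_{f\in\mathcal F}|\mathbb P_nf-\mathbb Ef|\le K\left(\frac J{\sqrt n}+\frac{J^2}{\delta^2n}\right),\qquad J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon. \tag{A6}
$$

Take as observations the $n$ arrays $(\boldsymbol U_{1i},\dots,\boldsymbol U_{ki})$, and let $\mathcal F$ consist of the functions

$$
f_{\boldsymbol v,\sigma}(\boldsymbol x_1,\dots,\boldsymbol x_k)=\sum_{s=1}^k\mathbb I\{\boldsymbol x_s\in E_s(\boldsymbol v,\sigma)\},\qquad E_s(\boldsymbol v,\sigma)=\bigcup_{\ell:\,\sigma(\ell)=s}B_\ell(\boldsymbol v).
$$

Since the blocks are disjoint, the supremum in (A6) equals $\Gamma$.

By (A2) and convexity, a sum $Y$ of independent Bernoulli variables with $\mathbb EY\le1$ satisfies

$$
\|Y\|_B^2\le2(e^{e-1}-1)\,\mathbb EY\le10\,\mathbb EY .
$$

Each $f_{\boldsymbol v,\sigma}$ is such a sum, with mean $1-C(\boldsymbol v)$. We may therefore take $\delta=4$.

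For $0<\varepsilon\le4$, divide $[0,1]^d$ into $M^d$ equal cubes, where $M=\lceil16kd/\varepsilon^2\rceil$. Fix $\sigma$ and a closed grid cube. Let $S$ be the set of points $\boldsymbol x$ such that, for some $\ell$, the coordinate $x_\ell$ belongs to the $\ell$-th side of the cube. The margins are uniform, so $S$ has probability at most $d/M$.

Outside $S$, membership of $E_s(\boldsymbol v,\sigma)$ is the same for all $\boldsymbol v$ in the cube. All the corresponding functions thus lie in the single bracket with endpoints

$$
f^-=\sum_s\mathbb I\{\boldsymbol x_s\in E_s(\boldsymbol v,\sigma)\setminus S\},\qquad f^+=f^-+\sum_s\mathbb I(\boldsymbol x_s\in S).
$$

Its size satisfies $\|f^+-f^-\|_B^2\le10kd/M<\varepsilon^2$. Consequently,

$$
N_{[\,]}(\varepsilon)\le(kM)^d\le(32k^2d/\varepsilon^2)^d\qquad\text{and}\qquad J\le K\sqrt{d\log(kd)} .
$$

If $d\log(kd)\le n$, then (A6) gives $\mathbb E\Gamma\le K\sqrt{d\log(kd)/n}$, and the first claim follows from (A5) and Step 2. Otherwise the claim is trivial, since the error is at most one. The second claim follows by replacing $k$ with $\min(k,d)$. ∎

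### A.4 Proof of Theorem 4

Suppose that estimators of $C$ and $D$ have worst-case expected supremum errors at most $e_1$ and $e_2$. Let $t\ge(e_1+e_2)/\gamma$. By Markov's inequality, the sum of their errors exceeds $t$ with probability at most $\gamma$. The test that rejects when their distance exceeds $t$ therefore has both error probabilities at most $\gamma$ for every $\rho>2t$. In particular,

$$
\rho^*\le2(e_1+e_2)/\gamma. \tag{A7}
$$

Together with Theorem 3, this proves the upper bound and the claim about the test (2). The lower bound is Theorem 1.

For estimation, the upper bound is Theorem 3. For the lower bound, apply an arbitrary estimator to two groups of $k$ strata of size $n$, and compare (A7) with Theorem 1 at $\gamma=1/4$. ∎

### A.5 Proof of Proposition 5

(i) As in Lemma 3 of Lyu and Belalia (2023), the Lipschitz property of $C$ and the bound $\mathbb E|W_\ell-u_\ell|\le1/(2\sqrt m)$ give

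$$
\|C_{n,m}-C\|_\infty\le\|C_n-C\|_\infty+\frac d{2\sqrt m}.
$$

By Theorem 3 with $k=1$, the expectation of the right-hand side is at most $K_ad/\sqrt n$ when $m\ge an$. The claim follows from the argument of Section A.4, because $n_1n_2/(n_1+n_2)$ lies between $\min(n_1,n_2)/2$ and $\min(n_1,n_2)$.

(ii) Take the copula $C=C^{(1/2)}$ of Section A.1 and the point $\boldsymbol u=(1/2,\dots,1/2)$. Since $C(\boldsymbol u)=1/2=\mathbb EW_1$,

$$
\mathbb E\|\mathscr C_{n,m,k}-C\|_\infty\ge C(\boldsymbol u)-\mathbb EC_{n,m}(\boldsymbol u)=\mathbb E\{W_1-C_n(\boldsymbol W)\}.
$$

The variable $W_1-C_n(\boldsymbol W)$ is nonnegative.

Let $N$ be the number of observations in the lower cube, and let $q$ be the number of indices $\ell\ge2$ with $W_\ell\le1/2$. Consider the independent events

$$
\{N\ge n/2+\sqrt n/4\},\qquad\{W_1\ge1/2\},\qquad\{q\ge(d-1)/2\}.
$$

The last two have probability at least $1/2$ each. The first has probability at least $3/32$, by symmetry and the Paley–Zygmund inequality applied to $(2N-n)^2$, which has mean $n$ and second moment at most $3n^2$.

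On their intersection, only points of the lower cube can have a rank at most $n/2$. The ranks of these points form independent uniform permutations of $\{1,\dots,N\}$ in the different coordinates. Therefore

$$
\mathbb E\{C_n(\boldsymbol W)\mid N,\boldsymbol W\}\le\frac Nn\Big(\frac n{2N}\Big)^q\le\frac12\Big(1+\frac1{2\sqrt n}\Big)^{-(q-1)}.
$$

For $d\ge4$, the integer $q$ satisfies $q-1\ge d/5$ on this intersection. By (A1),

$$
\mathbb E\{W_1-C_n(\boldsymbol W)\}\ge\frac3{128}\cdot\frac14\min\Big(1,\frac d{10\sqrt n}\Big),
$$

which proves the claim. ∎
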